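\documentclass[10pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}

\title{Preserving Concavity in a Principal-Agent Hierarchy with Exponential Utilities: A Sharp Gevrey Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Miller and Yang showed that, in a risk-neutral contracting hierarchy of any depth, strictly convex effort costs make the implementable efforts an unbroken curve. We determine how far this extends to players with exponential utilities. The hierarchy is driven by one Brownian motion, efforts and pay sensitivities are bounded, and each manager has a quadratic effort cost or no effort of his own. The worker's cost $c$ is smooth, has $c''>0$, and is quadratic outside a compact interval of positive efforts. We prove that every effort of a slightly risk-averse worker is implementable through every chain of managers if and only if $c$ is of Gevrey class $2$ on that interval, that is, $|c^{(k)}|\le C^{k+1}(k!)^2$ for all $k$. We also construct costs, arbitrarily close to quadratic in any $C^m$ norm, for which some chain can implement only $O(1/\gamma)$ efforts in $[1,2]$, where $\gamma\le 1$ is the worker's risk aversion. For managers with no effort of their own, this order is optimal.
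\end{abstract}

\section{Introduction}

A principal who cannot observe her agent's effort must reward him on the basis of a noisy output. Her first task is to find the efforts which some payment scheme makes optimal for him. These are the \emph{implementable} efforts. In the continuous-time models of Holmstr\"om and Milgrom \cite{HM} and Sannikov \cite{San}, convexity of the effort cost is enough to make every effort level implementable.

In a hierarchy, the owner reaches the worker only through a chain of managers, each of whom writes the contract of the next player:
\[\text{Owner}\rightarrow\text{Manager } n\rightarrow\cdots\rightarrow\text{Manager }1\rightarrow\text{Worker}.\]
An effort is now implementable only if every manager is willing to induce it. Miller and Yang \cite{MY} describe these efforts by an iteration, in which each level takes a concave envelope and keeps the points where it is touched. They show that, with strictly convex costs, concavity is preserved at each step and the implementable efforts form a curve homeomorphic to $\R$ \cite[Theorem 4]{MY}. All players below their owner are risk-neutral over payments.

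Sung \cite{Sung} and Hubert \cite{Hub} study hierarchies with exponential utilities and independent outputs. Their explicit solutions use quadratic costs, and Hubert also reduces a general model to stochastic control. In supply chains, Fabinger and Weyl \cite{FW} observe that each stage brings one more derivative of demand into the first-order conditions. Hinnosaar \cite{Hin} justifies these conditions on a network by a monotonicity assumption whose order grows with the depth. We know of no earlier result which identifies the regularity needed for a moral hazard hierarchy to stay concave at every depth.

In this paper we keep the dynamics of \cite{MY} and give the worker and the managers exponential utilities. Each manager has a quadratic effort cost or no effort of his own. The worker's cost $c$ is smooth, has $c''>0$, and is quadratic outside a compact interval of positive efforts.

Our first contribution is an exact characterization. Concavity is preserved in every such hierarchy, for all sufficiently small risk aversions of the worker, if and only if $c$ is of Gevrey class $2$ on that interval. In particular, the incentive constraints alone force a bound on every derivative of $c$. For a single agent, the first-order approach can be justified by conditions on a few derivatives \cite{Rog}. Here, no degree of closeness to a quadratic cost in a $C^m$ norm is enough.

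Our second contribution is an example in which the curve of \cite{MY} breaks up completely. Let $\gamma\le1$ be the worker's risk aversion. We construct costs arbitrarily close to $a^2/2$ in any $C^m$ norm, and managers who exert no effort, such that only $O(1/\gamma)$ efforts in $[1,2]$ are implementable. For such managers and $1/2\le c''\le2$, this order cannot be improved.

Both lower bounds use long chains of managers with small individual risk tolerances. We also prove a weaker failure for any fixed sequence of managers, including identical and nearly risk-neutral ones. For a generic smooth cost, every subinterval of the perturbed region loses some effort at a finite depth. All of these results concern the implementable set. We do not estimate the owner's loss of value.

The remainder of the paper proceeds as follows. Section \ref{sec:setting} gives the model and the results. Section \ref{sec:contract} reduces the contracting problem to a recursion. Sections \ref{sec:suff} and \ref{sec:nec} prove the two directions of the characterization, and Section \ref{sec:ex} contains the example.

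\section{Problem Formulation}\label{sec:setting}

\subsection{Mathematical Setup}

We number the levels from the bottom. The worker is level $0$, and the managers are levels $1,\dots,n$. As in \cite{MY}, one Brownian motion $B$ drives all outputs on $[0,T]$:
\[dX_0=A_0\,dt+dB,\qquad dX_j=A_j\,dt+dX_{j-1}.\]
Level $j$ exerts the effort $A_j$ and receives a terminal payment $R_j$, which is a function of the path of $X_j$. With $R_{-1}:=0$, his net income and utility are
\[\Pi_j:=R_j-R_{j-1}-\int_0^Tc_j(A_j)\,dt,\qquad \E\big[-e^{-\Pi_j/\tau_j}\big].\]
The data are as follows.
\begin{itemize}
\item The worker has risk aversion $\gamma=1/\tau_0>0$ and a cost $c_0=c\in C^\infty(\R)$ with $c''>0$.
\item Manager $j$ has risk tolerance $\tau_j\in(0,\infty)$ and cost $c_j(b)=b^2/(2\theta_j)$, where $\theta_j\ge0$. The value $\theta_j=0$ means that his effort and cost are zero.
\end{itemize}
A \emph{chain} is a finite sequence $(\tau_j,\theta_j)_{j=1}^n$. It is \emph{passive} if all $\theta_j$ vanish, and its \emph{total tolerance} is $\tau_1+\dots+\tau_n$. Zero risk aversion corresponds to the utilities of \cite{MY} with all payment weights equal to one.

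\begin{definition}
An \emph{arrangement} for levels $0,\dots,n$ consists of a probability space with $B$, efforts and payments as above, such that:
\begin{enumerate}
\item The outputs all generate the same completed filtration $(\mathcal F_t)$. In this filtration $B$ is a Brownian motion and the efforts are bounded and predictable.
\item There are constants $w_j$ and bounded predictable processes $x_j$ with
\begin{equation}\label{eq:income}
\Pi_j=w_j+\int_0^Tx_j\,dB+\int_0^T\frac{x_j^2}{2\tau_j}\,dt.
\end{equation}
\end{enumerate}
\end{definition}

Equation \eqref{eq:income} is the martingale representation of $e^{-\Pi_j/\tau_j}$, so its only real restriction is that $x_j$ is bounded. The constant $w_j$ is the certainty equivalent of level $j$, and $x_j$ is the share of the risk which he keeps.

\subsection{Economic Problem}

Feasibility is defined from the bottom up. An arrangement for levels $0,\dots,n$ is \emph{feasible} if three conditions hold:
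\begin{itemize}
\item Its restriction to levels $0,\dots,n-1$ is feasible.
\item Level $n$ accepts the contract, that is, $w_n\ge0$.
\item With $R_n$ fixed as a function of the path of $X_n$, level $n$ cannot gain by changing his effort and choosing another feasible arrangement below him. Such deviations must respect condition 1 above.
\end{itemize}
The owner may choose any feasible arrangement. Her preferences play no part in what follows.

\begin{definition}
Let $\Gamma_n$ be the set of $a\in\R$ such that $A_0\equiv a$ in some feasible arrangement. The chain \emph{preserves concavity} if $\Gamma_n=\R$.
\end{definition}

We will see that $A_0(t)\in\Gamma_n$ almost everywhere in every feasible arrangement, so history-dependent contracts give access to no further effort levels. When $\Gamma_n=\R$, the implementable effort vectors form a curve parameterized by total effort, as in \cite[Theorem 4]{MY}.

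\subsection{Main Results}

A smooth function $f$ is of \emph{Gevrey class $2$} on a compact interval if, for some $C$, it satisfies $|f^{(k)}|\le C^{k+1}(k!)^2$ there for all $k\ge0$. Our global statements use the following assumption:
\begin{equation}\tag{H}
c\in C^\infty(\R),\quad c''>0,\quad c(a)=a^2/2\text{ outside a compact interval } I\subset(0,\infty).
\end{equation}

\begin{theorem}\label{thm:main}
Under (H), the following are equivalent.
\begin{enumerate}
\item[(a)] The cost $c$ is of Gevrey class $2$ on $I$.
\item[(b)] There is $\bar\gamma>0$ such that, for all $\gamma\in(0,\bar\gamma]$, every chain preserves concavity.
\item[(c)] For some $\gamma>0$, every passive chain preserves concavity.
\end{enumerate}
\end{theorem}

The number $\bar\gamma$ depends only on $c$. It is independent of the depth and of the managers.

\begin{remark}
Take $c(a)=a^2/2+\varepsilon\exp\big(-((a-1)(2-a))^{-\alpha}\big)$ on $(1,2)$ and $c(a)=a^2/2$ elsewhere. Here $\alpha>0$, and $\varepsilon>0$ is small enough that $c''>0$. Cauchy's estimates bound the $k$th derivative of the bump by $C^{k+1}(k!)^{1+1/\alpha}$. On the other hand, Taylor's formula shows that a Gevrey-$2$ function which is flat at $1$ is $O(e^{-\beta/h})$ at $1+h$, for some $\beta>0$. Hence the conditions of Theorem \ref{thm:main} hold exactly when $\alpha\ge1$.
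\end{remark}

\begin{theorem}\label{thm:collapse}
There is an absolute constant $C$ such that the following holds for all $\gamma\in(0,1]$.
\begin{enumerate}
\item[(a)] Let $m\ge1$ and $\varepsilon>0$. There are a cost satisfying (H), with $1/2\le c''\le2$ and $\|c-a^2/2\|_{C^{m+2}}<\varepsilon$, and a passive chain of total tolerance at most $3$, such that $\Gamma_n\cap[1,2]$ has at most $C/\gamma$ points.
\item[(b)] For every cost satisfying (H) with $1/2\le c''\le2$, and every passive chain, $\Gamma_n$ meets each closed subinterval of $[1,2]$ of length $32\gamma$.
\end{enumerate}
\end{theorem}

\section{Contract for Risk-Averse Hierarchy}\label{sec:contract}

\subsection{Touching Sets}

A \emph{profile} $\pi=(a_0,x_0;\dots;a_n,x_n)$ lists an effort and a risk share for each level. Its total effort, slope and cost are
\[F(\pi):=\sum_ja_j,\qquad z(\pi):=\sum_jx_j,\qquad K(\pi):=\sum_j\Big(c_j(a_j)+\frac{x_j^2}{2\tau_j}\Big).\]
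Let $\G_0:=\{(a,c'(a)):a\in\R\}$. For $n\ge1$, $\zeta\in\R$ and $\pi\in\G_{n-1}$, set
\[\Phi_\zeta(\pi):=\zeta F(\pi)-K(\pi)-\frac{(\zeta-z(\pi))^2}{2\tau_n},\]
and define
\[\G_n:=\big\{(\pi;\ \theta_n\zeta,\ \zeta-z(\pi)):\ \zeta\in\R,\ \pi\text{ maximizes }\Phi_\zeta\text{ over }\G_{n-1}\big\}.\]
Up to a constant, $\Phi_\zeta=\zeta f+g$ with $f=F+z/\tau_n$ and $g=-K-z^2/(2\tau_n)$. This is therefore the touching-set step of \cite{MY}, applied to the $(f,\G_{n-1})$-concave envelope of $g$. Risk aversion makes both $f$ and $g$ depend on the slope $z$.

The next proposition applies the standard martingale argument \cite{HM,SS,CPT} one level at a time.

\begin{proposition}\label{prop:reduce}
An arrangement is feasible if and only if $w_0=\dots=w_{n-1}=0\le w_n$ and $(A_0,x_0;\dots;A_n,x_n)\in\G_n$ for almost every $(t,\omega)$. Consequently, $\Gamma_n$ is the set of first coordinates of $\G_n$.
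\end{proposition}

\begin{proof}
We use induction on $n$. For $n=0$, the same argument applies with an empty subordinate profile, for which $F=z=K=0$.

Suppose that the levels below $n$ are feasible. Lowering $R_{n-1}$ by $w_{n-1}$ keeps them feasible, so $w_{n-1}=0$ is necessary. We assume this, and likewise for deviations. Summing \eqref{eq:income} gives
\[R_n=w_n+\int_0^Tz\,dX_n-\int_0^TH\,dt,\qquad H:=zF-K.\]
We regard $z$ and $H$ as predictable functionals of $X_n$. They are defined up to null sets common to all deviations, since each law of $X_n$ is equivalent to Wiener measure.

Let level $n$ deviate to an effort process $b$ and a subordinate profile process $\pi'$ with values in $\G_{n-1}$. His net income becomes
\[w_n+\int_0^T(z-z(\pi'))\,dB+\int_0^T\Big[\frac{(z-z(\pi'))^2}{2\tau_n}+\Delta\Big]dt,
\qquad \Delta:=zb-c_n(b)+\Phi_z(\pi')-H.\]
By Girsanov's theorem, his utility is $-e^{-w_n/\tau_n}\E^{Q}\exp(-\tau_n^{-1}\int_0^T\Delta\,dt)$, where $X_n$ has bounded drift under $Q$. The prescribed behavior gives $\Delta=0$. If the prescribed profile lies in $\G_n$, then $\Delta\le0$ for every deviation. This proves sufficiency.

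For necessity, fix constants $b$ and $\pi'\in\G_{n-1}$, and let $\Delta$ be the corresponding bounded functional. Level $n$ may use $(b,\pi')$ during $(t,t+h]$ on an event of $\mathcal F_t$, and follow the prescribed functionals of $X_n$ otherwise. This respects condition 1. Indeed, the outputs differ by known amounts during $(t,t+h]$, and afterwards their increments determine one another as before.

As the event is arbitrary, feasibility gives $\E^Q[\exp(-\tau_n^{-1}\int_t^{t+h}\Delta)\mid\mathcal F_t]\ge1$. The conditional law of $X_n$ on $[t,t+h]$ under $Q$ is within $O(\sqrt h)$ in total variation of the prescribed one. Hence
\[\E\Big[\int_t^{t+h}\Delta\,ds\ \Big|\ \mathcal F_t\Big]\le Ch^{3/2}.\]
Summing over fine partitions shows that $\int_0^t\Delta\,ds$ is a supermartingale. It is continuous and of finite variation, so $\Delta\le0$ almost everywhere. Letting $(b,\pi')$ range over a countable dense set shows that the profile lies in $\G_n$.

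Finally, every constant profile defines an arrangement through \eqref{eq:income}, which gives the last assertion.
\end{proof}

In particular, $\Gamma_n\subseteq\Gamma_{n-1}$. Each $\G_n$ is closed by induction. Under (H), the function $\Phi_\zeta$ has compact superlevel sets, so its maximum is attained and every real slope occurs in $\G_n$.

\subsection{The Recursion}

As long as no effort is lost, we can parameterize $\G_n$ by the worker's effort $a$. Primes denote derivatives in $a$. Start from
\[z_0=c',\qquad D_0=\gamma c',\qquad F_0=a,\qquad K_0=c+\tfrac12\gamma(c')^2.\]
Write $p_n:=z_n'$, and define
\begin{equation}\label{eq:rec}
\begin{aligned}
D_n&=\frac{D_{n-1}\,p_{n-1}}{p_{n-1}+\tau_nF_{n-1}'},&\qquad z_n&=z_{n-1}+\tau_nD_n,\\
F_n&=F_{n-1}+\theta_nz_n,& K_n&=K_{n-1}+\tfrac12\theta_nz_n^2+\tfrac12\tau_nD_n^2.
\end{aligned}
\end{equation}
These functions are well defined wherever $p_0,\dots,p_{n-1}\ge0$, because then $F_{n-1}'\ge1$. Using $D_{n-1}p_{n-1}=D_n(p_{n-1}+\tau_nF_{n-1}')$, we obtain by induction
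\begin{equation}\label{eq:K}
K_n'=z_nF_n'+D_np_n,
\end{equation}
and therefore
\begin{equation}\label{eq:dPhi}
\frac{d}{da}\Big[\zeta F_{n-1}-K_{n-1}-\frac{(\zeta-z_{n-1})^2}{2\tau_n}\Big]
=\Big(F_{n-1}'+\frac{p_{n-1}}{\tau_n}\Big)(\zeta-z_n).
\end{equation}

\begin{lemma}\label{lem:rec}
If $\Gamma_n$ contains an open interval $J$, then $p_0,\dots,p_n\ge0$ on $J$. Moreover, each $a\in J$ belongs to exactly one profile of $\G_n$, and this profile has $(F,z,K)=(F_n,z_n,K_n)(a)$. Conversely, if $p_0,\dots,p_n\ge0$ on $\R$, then $\Gamma_n=\R$.
\end{lemma}

\begin{proof}
The case $n=0$ is clear. By induction, $\Phi_\zeta$ over $J$ is the bracket in \eqref{eq:dPhi}. If $a\in J$ is a maximizer, the first-order condition gives $\zeta=z_n(a)$, and the second-order condition gives $p_n(a)\ge0$. Conversely, if $z_n$ is nondecreasing on $\R$, then \eqref{eq:dPhi} shows that $a$ is a global maximizer for $\zeta=z_n(a)$.
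\end{proof}

The recursion is local in $a$. On an open set where $c=a^2/2$, both $z_n$ and $D_n$ are positive multiples of $a$. Thus a quadratic cost preserves concavity for every chain and every $\gamma$.

\begin{remark}
The following heuristic explains the exponent $2$; it is not used in the proofs. Take many passive managers with small tolerances, and let $s$ be the accumulated tolerance. Then \eqref{eq:rec} approximates $z_s=D$, $D_s=-D/z_a$, or
\[z_a\,z_{ss}+z_s=0.\]
This is a parabolic equation in which effort plays the role of time. The hierarchy solves it sideways, from data at $s=0$. For the heat equation, Holmgren \cite{Hol} showed that Gevrey class $2$ governs this sideways problem. The idea that infinitely many sign conditions can force regularity goes back to Bernstein \cite{Ber}.
\end{remark}

\section{Sufficient Conditions for Preserving Concavity}\label{sec:suff}

We first record some standard majorant estimates. For a smooth function on $I$ and $\lambda>0$, let
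\[\|f\|_\lambda:=\sup_{a\in I,\ k\ge0}\frac{|f^{(k)}(a)|}{(k!)^2\lambda^k},\]
and let $[f]_\lambda$ be the same supremum over $k\ge1$. On $\R^2$ we use the maximum norm.

\begin{lemma}\label{lem:calc}
Let $V$ be smooth with values in $\R^2$. Let $\Psi$ be holomorphic on the polydisc of radius $\rho$ about $V(a)$, with $|\Psi-\Psi(V(a))|\le M$ there. Let $k\ge1$ and $\delta\le\rho/4$, and suppose that $|V^{(j)}(a)|\le\delta(j!)^2\lambda^j$ for $1\le j<k$.
\begin{enumerate}
\item[(i)] We have $|(\Psi\circ V)^{(k)}(a)-\Psi'(V(a))V^{(k)}(a)|\le8M(\delta/\rho)^2(k!)^2\lambda^k$.
\item[(ii)] If the bound also holds for $j=k$, then $|(\Psi\circ V)^{(k)}(a)|\le4M(\delta/\rho)(k!)^2\lambda^k$.
\end{enumerate}
Furthermore, $\|fg\|_\lambda\le3\|f\|_\lambda\|g\|_\lambda$ and $\|e^{-f}\|_\lambda\le e^{[f]_\lambda}\sup_Ie^{-f}$.
\end{lemma}

\begin{proof}
Let $U(h):=\sum_{j\ge1}j!\,h^j$ as a formal series. Since $j!(k-j)!\le(k-1)!$ for $0<j<k$, the series $U^2$ is dominated coefficientwise by $U$. The same then holds for every power $U^m$ with $m\ge1$.

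The Taylor series of $\Psi$ has at most $2^m$ monomials of degree $m$, each with coefficient at most $M\rho^{-m}$. Together they contribute at most $M(2\delta/\rho)^mk!\lambda^k$ to the coefficient of $h^k$ in $\Psi(V(a+h))$. For $m\ge2$, this uses only derivatives of $V$ of order less than $k$. Summing over $m\ge2$ gives (i), and summing over $m\ge1$ gives (ii).

The exponential series is treated in the same way. The product bound follows from Leibniz's rule and $\sum_j\binom kj^{-1}\le3$.
\end{proof}

Each step of \eqref{eq:rec} loses a derivative. As in abstract Cauchy--Kovalevskaya theorems \cite{Nir}, we pay for this by weakening the norm along the chain. The lost derivative appears under a double sum over the managers, and this recovers two powers of its order.

\begin{proof}[Proof of Theorem \ref{thm:main}, (a)$\Rightarrow$(b)]
By Lemma \ref{lem:rec} and locality, it suffices to keep every $p_n$ positive on $I$. Choose $\mu\in(0,1/2]$ with $2\mu\le c''\le1/(2\mu)$.

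\emph{Step 1: A formula for $p_n$.} Let $\Theta_n:=1+\theta_1+\dots+\theta_n$. Then $g_n:=F_n'/\Theta_n$ is a convex combination of $1,p_1,\dots,p_n$. Set
\[V_n:=(p_n,g_n),\qquad q_i:=\tau_i\Theta_{i-1},\qquad\omega_i:=\frac{q_i}{1+q_i},\qquad\sigma_n:=\sum_{i\le n}\omega_i,\]
\[L_i(p,g):=\log(p+q_ig)-\log p,\qquad E_j:=\tau_j\exp\Big(-\sum_{i\le j}L_i(V_{i-1})\Big).\]
By \eqref{eq:rec}, $z_n=c'(1+\gamma\sum_{j\le n}E_j)$, and so
\begin{equation}\label{eq:pn}
p_n-c''=\gamma c''\sum_{j\le n}E_j-\gamma c'\sum_{i\le j\le n}E_j\,\nabla L_i(V_{i-1})\cdot V_{i-1}'.
\end{equation}
Let $\beta:=\log(1+\mu^2)$. On the square $[\mu,1/\mu]^2$ we have
\begin{equation}\label{eq:L}
L_i\ge\log(1+\mu^2q_i)\ge\beta\omega_i,\qquad\tau_ie^{-L_i}\le\mu^{-2}\omega_i.
\end{equation}
On the polydisc of radius $\mu/2$ about any point of this square, $\operatorname{Re}(p+q_ig)\ge(1+q_i)\mu/2$. Hence $|\nabla L_i|/\omega_i$ is bounded there by a constant depending only on $\mu$. Lemma \ref{lem:calc}(ii) now gives $C_1=C_1(\mu)$ such that
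\begin{equation}\label{eq:C1}
[L_i(V)]_\lambda\le C_1\delta\omega_i,\qquad\|\nabla L_i(V)\|_\lambda\le C_1\omega_i
\end{equation}
whenever $V$ takes values in the square and $[V]_\lambda\le\delta\le\mu/8$.

\emph{Step 2: The norms.} Fix $\delta\in(0,\mu/8]$ with $C_1\delta\le\beta/2$. By (a), we can choose $\lambda_0$ such that $\|c'\|_{\lambda_0}$ and $\|c''\|_{\lambda_0}$ are finite and $[c'']_{\lambda_0}\le\delta/2$. Define
\[y_n:=1-e^{-\beta\sigma_n/4},\qquad\lambda_n:=\lambda_0e^{y_n},\qquad\nu_i:=y_i-y_{i-1}\ge\tfrac\beta4\,\omega_ie^{-\beta\sigma_i/4}.\]
We claim that, for $\gamma$ small enough,
\begin{equation}\label{eq:claim}
\|p_n-c''\|_{\lambda_n}\le\delta/2\qquad\text{for all }n.
\end{equation}

\emph{Step 3: Induction.} The claim is trivial for $n=0$. Assume it for all indices below $n$, and write $\lambda=\lambda_n$. For $i<n$, the function $V_i$ takes values in the square and $[V_i]_{\lambda_i}\le\delta$. Below, $C$ denotes constants which depend only on $c$.

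By \eqref{eq:L}, \eqref{eq:C1} and Lemma \ref{lem:calc}, we have $\|E_j\|_\lambda\le C\omega_je^{-\beta\sigma_j/2}$ for $j\le n$. Thus $\|E_j\|_\lambda\le C\nu_j$, and $\omega_i\|E_j\|_\lambda\le C\nu_i\nu_j$ for $i\le j$. Since $\sum_j\nu_j\le1$, the first term of \eqref{eq:pn} has norm at most $C\gamma$. After summing over $j$, the second term takes the form
\[\gamma\sum_{i\le n}N_i\cdot V_{i-1}',\qquad\|N_i\|_\lambda\le C\nu_iY_i,\qquad Y_i:=y_n-y_{i-1}.\]
The induction hypothesis gives $|V_{i-1}^{(l+1)}|\le\delta((l+1)!)^2\lambda^{l+1}e^{-(l+1)Y_i}$ for $l\ge0$. The intervals $[Y_i-\nu_i,Y_i]$ lie in $[0,1]$ and do not overlap, so
\[\sum_{i\le n}\nu_iY_ie^{-(l+1)Y_i}\le2\int_0^\infty ye^{-(l+1)y}\,dy=\frac2{(l+1)^2}.\]
By Leibniz's rule, the $k$th derivative of the second term is therefore at most
\[C\gamma\sum_{l=0}^k\binom kl((k-l)!)^2(l!)^2\lambda^{k+1}\le3Ce\lambda_0\,\gamma\,(k!)^2\lambda^k.\]
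We conclude that $\|p_n-c''\|_\lambda\le C_2\gamma$, with $C_2$ depending only on $c$. Taking $\bar\gamma=\delta/(2C_2)$ proves \eqref{eq:claim}, and hence $p_n\ge\mu$ on $I$.
\end{proof}

\section{Necessary Conditions for Preserving Concavity}\label{sec:nec}

\subsection{Arbitrary Chains}

The implication (b)$\Rightarrow$(c) is immediate. The following local result gives (c)$\Rightarrow$(a) and completes the proof of Theorem \ref{thm:main}. It requires neither (H) nor smallness of $\gamma$.

\begin{theorem}\label{thm:nec}
Let $\gamma>0$, let $c$ be smooth with $c''>0$, and let $J$ be an open interval on which $c'>0$. If $J\subseteq\Gamma_n$ for every passive chain, then $c$ is of Gevrey class $2$ on every compact interval $J_0\subset J$.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:rec}, $p_n\ge0$ on $J$ for every passive chain. If a chain ends with the pair $V=(p,D)$, then adding a manager with tolerance $\tau$ produces
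\begin{equation}\label{eq:step}
D^\tau=\frac{Dp}{p+\tau},\qquad p^\tau=p+\tau(D^\tau)'.
\end{equation}

\emph{Step 1: Bounds of order zero.} The function $z_n+\tau D_np_n/(p_n+\tau)$ is nondecreasing on $J$ for every $\tau$. Letting $\tau\to\infty$ and using \eqref{eq:K}, we find that $K_n$ is convex on $J$.

We also have $0\le D_n\le D_0$. For chains of total tolerance at most $S$, it follows that
\[z_n-z_0=\sum_{j\le n}\tau_jD_j=O(S),\qquad K_n-K_0=\tfrac12\sum_{j\le n}\tau_jD_j^2=O(S),\]
uniformly on compact subsets of $J$. When convex functions converge locally uniformly to a $C^1$ function, so do their derivatives. Hence $D_np_n=K_n'-z_n$ tends to $D_0p_0>0$ as $S\to0$, uniformly on $J_0$ and over all these chains.

Fix $S\in(0,1]$ so small that $\frac12D_0p_0\le D_np_n\le2D_0p_0$ on $J_0$. The identity
\[\frac1{D_n}=\frac1{D_0}+\sum_{j\le n}\frac{\tau_j}{D_{j-1}p_{j-1}}\]
bounds $D_n$ from below. Thus there is a compact set $\mathcal K\subset(0,\infty)^2$ which contains $(p_n,D_n)(a)$ for all $a\in J_0$ and all passive chains of total tolerance at most $S$.

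\emph{Step 2: Two alternative managers determine $V$.} Define
\[\Psi_\tau(p,D):=\Big(\frac{Dp}{p+\tau},\ \frac{Dp}{(p+\tau)(p+2\tau)}\Big).\]
For $\tau>0$, this equals $\big(D^\tau,(D^\tau-D^{2\tau})/\tau\big)$. The ratio of the two components is $p+2\tau$, so $\Psi_\tau$ has a smooth inverse on its image, also for $\tau=0$. By compactness, the inverse of its Jacobian is bounded on $\mathcal K$, uniformly in $\tau\in[0,1]$. The maps $\Psi_\tau$ are also holomorphic and uniformly bounded on the polydiscs of some fixed radius $\rho$ about the points of $\mathcal K$.

\emph{Step 3: Induction on the order of the derivative.} For $0<s\le S$, let $M_k(s)$ be the supremum of $|V^{(k)}|$ over $J_0$ and over all passive chains of total tolerance at most $S-s$. The empty chain is included. By Step 1, $M_0$ is bounded. We claim that there are constants $\delta\in(0,\rho/4]$ and $A$ such that
\begin{equation}\label{eq:Mk}
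M_k(s)\le\delta\,(k!)^2(A/s^2)^k\qquad(k\ge1,\ 0<s\le S).
\end{equation}

Fix $k\ge1$ and assume \eqref{eq:Mk} for the orders $1,\dots,k-1$. Take a chain of total tolerance at most $S-s$, and put
\[\tau=\frac s{4k},\qquad s'=s\Big(1-\frac1{2k}\Big).\]
The extensions of this chain by $\tau$ and by $2\tau$ both have total tolerance at most $S-s'$. By \eqref{eq:step}, $(D^\tau)^{(k)}=(p^\tau-p)^{(k-1)}/\tau$, and similarly for $2\tau$. Therefore
\[|(\Psi_\tau\circ V)^{(k)}|\le3\tau^{-2}M_{k-1}(s').\]
For $k=1$, inverting the Jacobian gives $M_1(s)\le C/s^2$. For $k\ge2$, we first apply Lemma \ref{lem:calc}(i) to each component, with $\lambda=A/s^2$. This gives
\begin{align*}
M_k(s)&\le C\frac{k^2}{s^2}M_{k-1}(s')+C\delta^2(k!)^2(A/s^2)^k\\
&\le\Big(\frac{Ce}A+C\delta\Big)\,\delta\,(k!)^2(A/s^2)^k,
\end{align*}
where we used $(1-\frac1{2k})^{-2(k-1)}\le e$. The constant $C$ depends only on $\mathcal K$ and $\rho$. Choosing $\delta=\min(\rho/4,1/(2C))$ and then $A=\max(2Ce,C/\delta)$ closes the induction.

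The empty chain has $p=c''$, so the theorem follows from \eqref{eq:Mk} with $s=S$.
\end{proof}

\subsection{A Fixed Sequence of Managers}

The proof above chooses the managers according to the order of the derivative. A weaker failure occurs when they are fixed in advance.

\begin{proposition}
Fix $I$, $\gamma>0$ and an infinite sequence $(\tau_j,\theta_j)$. Give the costs satisfying (H) the $C^\infty$ topology. For a residual set of these costs, $\bigcap_n\Gamma_n$ contains no open subinterval of $I$.
\end{proposition}

\begin{proof}
For an open interval $J\subset I$ with rational endpoints, let $\mathcal N_J$ be the set of costs with $p_n\ge0$ on $J$ for all $n$. This set is closed. By Lemma \ref{lem:rec}, it suffices to show that it has empty interior.

Let $c\in\mathcal N_J$ and $a\in J$. Suppose that $p_0(a),\dots,p_{n-1}(a)>0$. By \eqref{eq:rec}, $p_n(a)$ depends only on $c'(a),\dots,c^{(n+2)}(a)$. It is affine in the last of these, with coefficient
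\[\prod_{j=1}^n\frac{\tau_j^2D_{j-1}F_{j-2}'}{(p_{j-1}+\tau_jF_{j-1}')^2}>0\qquad(F_{-1}':=1).\]
If $p_n(a)=0$ for a first index $n$, then an arbitrarily small decrease of $c^{(n+2)}(a)$, with the lower derivatives at $a$ fixed, makes $p_n(a)$ negative. Otherwise we may take $n$ as large as we like. A perturbation which is arbitrarily small in $C^{n+1}$ can change $c^{(n+2)}(a)$ by any amount while fixing the lower derivatives at $a$. In both cases, every neighborhood of $c$ contains costs outside $\mathcal N_J$.
\end{proof}

\section{Example: Nearly Quadratic Costs}\label{sec:ex}

We now prove Theorem \ref{thm:collapse}. All chains in this section are passive, and $\gamma\le1$. We place small bumps in the quadratic cost. A first group of managers differentiates the bumps. A second group opens a gap around each bump and widens it until the gaps meet.

\subsection{Comparison with the Quadratic Cost}

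For the cost $a^2/2$, the recursion gives $z_n=\bar p_na$ and $D_n=\bar d_na$, where
\[\bar p_0=1,\quad\bar d_0=\gamma,\qquad\bar d_n=\frac{\bar d_{n-1}\bar p_{n-1}}{\bar p_{n-1}+\tau_n},\qquad\bar p_n=\bar p_{n-1}+\tau_n\bar d_n.\]
We will use chains with all $\tau_j\le1$ and total tolerance at most $3$. For these, $1\le\bar p_n\le4$ and $e^{-3}\gamma\le\bar d_n\le\gamma$. By \eqref{eq:K}, the value of $za-K$ at slope $z$ is $\bar H_n(z)=(1-\bar d_n)z^2/(2\bar p_n)$.

Now let $c$ be any cost satisfying (H). To a profile in $\G_n$ with effort $a$, slope $z$ and cost $K$, we attach the coordinates
\[s:=z/\bar p_n,\qquad\xi:=a-s,\qquad\eta:=za-K-\bar H_n(z).\]
Thus $s$ is the effort which this slope would induce under the quadratic cost, $\xi$ is the excess effort, and $\eta$ is the excess value.

Suppose that manager $n+1$ has tolerance $\tau$ and is offered the slope $\zeta=\bar p_{n+1}\hat s$. Completing the square gives
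\begin{equation}\label{eq:score}
\Phi_\zeta-\bar H_{n+1}(\zeta)=\eta+(\bar p_{n+1}\hat s-\bar p_ns)\,\xi-\frac\kappa2(s-\hat s)^2,
\end{equation}
where $\kappa:=\bar p_n^2/\tau+\bar p_n(1+\bar d_n)\in[1/\tau,24/\tau]$. We call \eqref{eq:score} the \emph{score} of the profile. A profile with maximal score extends to a profile of $\G_{n+1}$, whose three coordinates are $\hat s$, $a-\hat s$ and the score.

Given $0<2\ell<h\le1$, we use the centers $\alpha_i=1+ih$ which lie in $[1,2]$. \emph{Cluster $i$} consists of the profiles with $|a-\alpha_i|\le\ell$. A profile is \emph{plain} if it lies in no cluster and has $\xi=\eta=0$.

\begin{definition}
Let $\varrho_i\ge\ell$. We say that $\G_n$ \emph{has radii} $(\varrho_i)$ if:
\begin{itemize}
\item every profile is plain or lies in a cluster;
\item every profile in cluster $i$ has $|s-\alpha_i|\le\varrho_i$;
\item every $s$ with $|s-\alpha_i|>\varrho_i$ for all $i$ occurs in a plain profile.
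\end{itemize}
\end{definition}

\begin{lemma}\label{lem:grow}
There is an absolute constant $\Lambda\ge4$ with the following property. Suppose that $\G_n$ has radii $(\varrho_i)$, and that for every $i$
\begin{equation}\label{eq:r}
\sup_{\text{cluster }i}\big(\eta+\tau\bar d_{n+1}\alpha_i\xi\big)=\frac\kappa2r_i^2\qquad\text{with }r_i\ge\Lambda\varrho_i.
\end{equation}
\begin{enumerate}
\item[(i)] Then $\G_{n+1}$ has radii $(2r_i)$. None of its plain profiles has $|a-\alpha_i|\le r_i/2$.
\item[(ii)] Suppose also that $3r_i<h$ for all $i$. Then every profile in cluster $i$ of $\G_{n+1}$ has $\eta\le\kappa r_i^2$ and $|\xi|\le4r_i$, and one of them has $\eta>0$ and $\xi\ge r_i/4$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $u_i=|\hat s-\alpha_i|$. On cluster $i$ we have $|\xi|\le2\varrho_i$ and
\[\bar p_{n+1}\hat s-\bar p_ns=\tau\bar d_{n+1}\alpha_i+O(u_i+\varrho_i).\]
Since $\kappa\ge1$, the supremum of the score over this cluster is
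\[G_i(\hat s)=\frac\kappa2\Big(r_i^2-u_i^2+O\big(\varrho_i(u_i+\varrho_i)\big)\Big),\]
with an absolute implied constant. For $\Lambda$ large, $G_i>0$ when $u_i\le r_i/2$, $G_i<0$ when $u_i>2r_i$, and $G_i\le\kappa r_i^2$ everywhere. A plain profile has score $-\kappa(s-\hat s)^2/2$.

If $u_i\le r_i/2$ for some $i$, the maximal score is positive and no plain profile is chosen. Otherwise a plain profile with $s=\hat s$ exists and has score zero. So the maximal score is always nonnegative. A chosen plain profile therefore has $s=\hat s$ and stays plain, and a profile of cluster $i$ can be chosen only if $u_i\le2r_i$. This proves (i) and the upper bounds in (ii).

Finally, take $\hat s=\alpha_i-r_i/2$. Under the hypothesis of (ii), all other clusters have negative scores. The chosen profile thus lies in cluster $i$, has a positive score, and satisfies $a-\hat s\ge r_i/2-\ell\ge r_i/4$.
\end{proof}

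\subsection{The Construction}

\begin{proof}[Proof of Theorem \ref{thm:collapse}(a)]
Choose $\psi\in C_c^\infty(-1,1)$ such that $\chi:=\psi^{(m+1)}$ has a unique global minimum at $0$, with $\chi(0)<0<\chi''(0)$. To obtain $\chi$, take a narrow negative bump and cancel its moments of orders $0,\dots,m$ by a small function supported in $(1/2,1)$.

Let $L$ be a large absolute constant, fixed in Step 2, and let $N$ be a large integer. Put
\[h=\gamma e^{-2L},\qquad\ell=\exp(-L2^N),\qquad c(a)=\frac{a^2}2+\ell^{m+5/2}\sum_i\psi\Big(\frac{a-\alpha_i}\ell\Big).\]
The perturbation is $O(\ell^{1/2})$ in $C^{m+2}$, so $c$ meets the requirements of the theorem when $N$ is large. The chain consists of $m$ managers with tolerance $1/m$, followed by $N$ managers with tolerances
\[\tau_{m+j}=t_j:=2^{j-N},\qquad j=1,\dots,N.\]
Its total tolerance is less than $3$. Asymptotic notation refers to $N\to\infty$, with $m$, $\gamma$ and $L$ fixed. Since $1/t_1$ is of order $\log(1/\ell)$, every positive power of $\ell$ is negligible against every power of $t_1$.

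\emph{Step 1: The first $m$ managers.} For $n\le m$, the slope $z_n$ is a smooth function of $c',\dots,c^{(n+1)}$ near their quadratic values. Its partial derivative in the last argument is $\prod_{j\le n}\tau_j^2D_{j-1}/(p_{j-1}+\tau_j)^2$, which is positive for $a>0$.

It follows that $p_n=\bar p_n+o(1)$ for $n\le m$, so $\Gamma_m=\R$ and $\G_m$ has radii $\varrho_i=\ell$. On cluster $i$, with $y=(a-\alpha_i)/\ell$, we also get
\begin{equation}\label{eq:zm}
z_m=\bar p_ma+b_i\ell^{3/2}\chi(y)+O(\ell^{5/2}),\qquad p_m'=b_i\ell^{-1/2}\chi''(y)+O(1),
\end{equation}
where $b_i>0$ does not depend on $N$. Moreover, $D_m=(z_m-z_{m-1})/\tau_m=\bar d_ma+O(\ell^{3/2})$ and $D_m'=O(1)$.

By \eqref{eq:K}, $\eta'=p_m(\xi-D_m+\bar d_ms)=O(\ell^{3/2})$. Since $\eta$ vanishes at the ends of the cluster,
\begin{equation}\label{eq:start}
\eta=O(\ell^{5/2}),\qquad\xi=-(b_i/\bar p_m)\,\ell^{3/2}\chi(y)+O(\ell^{5/2}).
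\end{equation}

\emph{Step 2: The gaps grow.} We apply Lemma \ref{lem:grow} to each of the remaining managers. For a given cluster, let $r^{(j)}$ be the number in \eqref{eq:r} for manager $m+j$, and put $v_j:=r^{(j)}/(\gamma t_j^2)$. We run the induction for all clusters at once.

By \eqref{eq:start}, $r^{(1)}$ is of exact order $t_1\ell^{3/4}$. Hence $r^{(1)}\ge\Lambda\ell$ for large $N$, and
\[\log v_1=-\big(\tfrac32+o(1)\big)L/t_1.\]
Suppose that both parts of Lemma \ref{lem:grow} apply at step $j<N$, and that $v_j\le1$. Then $\kappa(r^{(j)})^2\le24\gamma t_jr^{(j)}$. By part (ii), the supremum in \eqref{eq:r} at step $j+1$ lies between two absolute positive multiples of $\gamma t_jr^{(j)}$. Therefore
\[\big|\log v_{j+1}-\tfrac12\log v_j\big|\le C_0\]
for an absolute constant $C_0$. For large $N$, and as long as the induction continues, this gives
\begin{equation}\label{eq:v}
-1.6\,L/t_j-2C_0\le\log v_j\le-1.4\,L/t_j+2C_0.
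\end{equation}

For $j<N$ we have $t_j\le1/2$, so $v_j\le e^{2C_0-2.8L}$. If $L$ is a sufficiently large absolute constant, it follows that
\[v_j\le1,\qquad3r^{(j)}<h,\qquad r^{(j+1)}/r^{(j)}\ge4e^{-C_0}v_j^{-1/2}\ge2\Lambda.\]
The induction thus reaches $j=N$, where part (i) of the lemma applies. There \eqref{eq:v} gives $r^{(N)}\ge\gamma e^{-2C_0-1.6L}$, which exceeds $2h$ if $L$ is large enough. Every point of $[1,2]$ is within $h$ of a center. By Lemma \ref{lem:grow}(i), every profile of $\G_{m+N}$ with $a\in[1,2]$ lies in a cluster.

\emph{Step 3: Each cluster keeps at most one effort.} Consider manager $m+1$ and $|\hat s-\alpha_i|\le2r^{(1)}$. The last term of \eqref{eq:score} varies over cluster $i$ by $O(r^{(1)}\ell/t_1)=O(\ell^{7/4})$. By \eqref{eq:start}, the score on this cluster is therefore
\[\text{constant}-t_1\bar d_{m+1}\alpha_i(b_i/\bar p_m)\,\ell^{3/2}\big(\chi(y)+o(1)\big).\]
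Since $\chi$ has a unique minimum, every effort of this cluster which belongs to $\Gamma_{m+1}$ has $y=o(1)$.

Suppose that two efforts $a^-<a^+$ of the cluster belong to $\Gamma_{m+2}$. Since $\Gamma_m=\R$, the first-order condition in \eqref{eq:dPhi} shows that their profiles in $\G_{m+1}$ are given by \eqref{eq:rec}. On $[a^-,a^+]$, equation \eqref{eq:zm} and $\chi''(0)>0$ give
\[p_{m+1}=\frac{t_1^2D_m\,p_m'}{(p_m+t_1)^2}+O(1)\longrightarrow+\infty\]
uniformly. Thus $z_{m+1}$ is increasing on this interval and lies between its values at the endpoints. It follows that
\[z_{m+1}=\bar p_{m+1}\alpha_i+O(r^{(1)}),\qquad D_{m+1}=\frac{z_{m+1}-z_m}{t_1}=\bar d_{m+1}\alpha_i+O(r^{(1)}/t_1).\]
Substituting in \eqref{eq:rec}, we find on $[a^-,a^+]$ that
\[z_{m+2}=(\bar p_{m+1}+t_2\bar d_{m+1})\alpha_i+o(t_2^2)
=\bar p_{m+2}\alpha_i+\frac{t_2^2\,\bar d_{m+1}\alpha_i}{\bar p_{m+1}+t_2}+o(t_2^2).\]

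Any slope at which manager $m+2$ chooses $a^+$ satisfies $\zeta=\bar p_{m+2}\alpha_i+O(r^{(2)})$, and $r^{(2)}=O(\ell^{3/8})=o(t_2^2)$. Hence $\zeta<z_{m+2}$ throughout $[a^-,a^+]$. Identity \eqref{eq:dPhi} holds on this interval whether or not the intermediate efforts are implementable. It shows that $a^-$ is strictly better than $a^+$, which is a contradiction.

There are at most $2/h=2e^{2L}/\gamma$ clusters, so the proof is complete.
\end{proof}

\subsection{Optimality of the Example}

\begin{proof}[Proof of Theorem \ref{thm:collapse}(b)]
Let $a_1\in[1,2]$ and $z=c'(a_1)$. Since $c'(0)=0$, we have $0<z\le4$. Take a profile in $\G_n$ with slope $z$. Let $a$ be its effort and $K$ its cost, and put $y=c'(a)$.

Each manager has the option of passing the slope $z$ down unchanged. By induction, $za-K$ is therefore at least its value at level $0$, which is $c^*(z)-\gamma z^2/2$, where $c^*$ is the convex conjugate of $c$. Also, $K\ge c(a)+\gamma y^2/2$. Using $c''\le2$, we obtain
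\[\tfrac14(z-y)^2\le c^*(z)-za+c(a)\le\tfrac\gamma2(z^2-y^2).\]
Thus $|y|\le z$ and $0\le z-y\le2\gamma(z+y)\le16\gamma$. Since $c''\ge1/2$, the effort $a\in\Gamma_n$ lies in $[a_1-32\gamma,a_1]$.
\end{proof}

\end{document}
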